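# ON THE LIMITS OF A GENERIC EXISTENCE RESULT FOR INTERIOR MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $f(x)\to\min$, $x\in C$, where $C\subset\mathbb R^n$, $n\ge2$, is a nonempty compact set equal to the closure of its interior and $f\in W^{1,p}(\mathbb R^n)$, $n<p<\infty$. For a generic $f$ the solution is an interior point of $C$. We show that the exceptional set is never $\sigma$-porous, even in the weak (upper) sense and even if $C$ is a ball. If $C$ satisfies the corkscrew condition, the exceptional set is $\sigma$-lower porous with holes of size $\phi(r)$ if and only if $\phi(r)=O(r(\log 1/r)^{-1/p})$. No single gauge $\phi$ serves in this way for all $C$. The results also hold in $H^s(\mathbb R^n)$, $n/2<s<n/2+1$.

## 1. Introduction

This paper concerns the minimization problem
$$f(x)\to\min,\quad x\in C,$$
where the set $C$ is the closure of its interior. Zaslavski [13] proved that for a generic continuous function on a complete metric space, bounded from below on $C$, this problem is strongly well posed and its solution is an interior point of $C$. Genericity there refers to uniform convergence.

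One may try to improve this theorem by using a stronger norm, or by showing that the exceptional set is $\sigma$-porous. For well-posedness both improvements can be made at once, as Deville and Revalski [3] showed; see also [1] and the survey [8]. Other generic results in optimization have been turned into porosity results in [7, 14].

For interior solutions each improvement is easy on its own. In the uniform metric, take an interior point $x$ with $f(x)<\inf_Cf+r/2$ and subtract from $f$ a bump of height $r$ at $x$, supported in the interior. No function within uniform distance $r/5$ of the result has a boundary minimizer, which gives porosity. For Sobolev norms, genericity is Proposition 1.1 below. We show that in Sobolev spaces the two improvements cannot be combined, and for regular sets $C$ we find the exact loss.

Throughout the paper
$$n\ge2,\qquad 1<p<\infty,\qquad 1\le s\le n,\qquad 0<\alpha:=s-n/p<1, \tag{1.1}$$
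and $(E,\|\cdot\|)$ is the real Sobolev (Bessel potential) space $H^{s,p}(\mathbb R^n)$. Its elements are continuous, and $E=W^{s,p}(\mathbb R^n)$ if $s$ is an integer. The condition $1\le s\le n$ follows from the others if $s$ is an integer or $p=2$.

Let $C\subset\mathbb R^n$ be a nonempty compact set which is the closure of its interior. A *minimizer* always means a minimizer over $C$. Balls $B(x,r)$ are open. Put
$$\mathcal B(C)=\{f\in E:\ f\text{ has a minimizer in }\operatorname{bd}(C)\}.$$
Since $C$ is compact, strong well-posedness in the sense of [13] is equivalent to uniqueness of the minimizer.

A *gauge* is any function $\phi:(0,1)\to(0,\infty)$. For $P\subset E$, $f\in E$ and $r>0$ put
$$\gamma(f,r,P)=\sup\{\operatorname{dist}(g,P):\ \|g-f\|\le r\}.$$
The set $P$ is *lower $\phi$-porous* if $\liminf_{r\to0}\gamma(f,r,P)/\phi(r)>0$ for all $f\in P$. It is *upper $\phi$-porous* if the same holds with $\limsup$. The prefix $\sigma$ denotes countable unions. For $\phi(r)=r$ we omit $\phi$ and obtain the usual notions [17]. Porosity with a gauge is studied in [4, 15]; our $\phi$ measures the hole and corresponds to the inverse of the gauge in [4]. We write $\ell(r)=\log(1/r)$.

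**Proposition 1.1.** *The set $\mathcal B(C)$ is closed and nowhere dense in $E$. The set of $f\in E$ with more than one minimizer is $\sigma$-lower porous.*

Thus the theorem of [13] holds in $E$. The second assertion is of the type proved in [3] and is included for comparison. Our main results are the following three theorems.

**Theorem 1.1.** *The set $\mathcal B(C)$ is not $\sigma$-upper porous. More generally, it is not $\sigma$-upper $\phi$-porous if*
$$\lim_{r\to0}\phi(r)\ell(r)^{\delta}/r=\infty\quad\text{for every }\delta>0. \tag{1.2}$$

We say that $C$ satisfies the *corkscrew condition* if there is $\kappa>0$ such that $C\cap B(x,r)$ contains a ball of radius $\kappa r$ whenever $x\in C$ and $0<r\le1+\operatorname{diam}C$. Convex bodies and closures of bounded Lipschitz domains satisfy it.

**Theorem 1.2.** (i) *If $\mathcal B(C)$ is $\sigma$-lower $\phi$-porous, then*
$$\phi(r)=O\big(r\,\ell(r)^{-1/p}\big)\quad\text{as }r\to0. \tag{1.3}$$
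(ii) *Let $C$ satisfy the corkscrew condition. Then $\mathcal B(C)$ is lower $\phi$-porous for every gauge satisfying* (1.3). *It is also $\sigma$-upper $\phi$-porous for $\phi(r)=r\ell(r)^{-\delta}$ and every $\delta>0$.*

For example, let $C$ be a ball and $\phi(r)=r\ell(r)^{-\delta}$ with $\delta\ge0$. Then $\mathcal B(C)$ is $\sigma$-lower $\phi$-porous exactly when $\delta\ge1/p$, and $\sigma$-upper $\phi$-porous exactly when $\delta>0$.

**Theorem 1.3.** *For every gauge $\phi$ there is a nonempty compact set $C\subset\mathbb R^n$, equal to the closure of its interior, such that $\mathcal B(C)$ is not $\sigma$-lower $\phi$-porous.*

If $s-n/p>1$, even genericity fails. In that case $H^{s,p}$ embeds in $C^1$, so a function which is linear and nonconstant near $C$ is an interior point of $\mathcal B(C)$. We do not treat the borderline case $s-n/p=1$.

## 2. Basic lemma

Fix $\psi\in C_c^\infty(B(0,1))$ with $0\le\psi\le1$ and $\psi=1$ on $B(0,1/2)$. Put
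$$\psi_{x,r}=\psi((\cdot-x)/r),\qquad q=n/(1-\alpha),\qquad R=1+\operatorname{diam}C.$$
The letter $A$ denotes positive constants which depend only on $E$, $\psi$ and $C$ and may change from line to line.

**Proposition 2.1.** *There is $M\ge1$, depending only on $E$, $\psi$ and $R$, such that the following assertions hold for all $v\in E$ and all integers $L\ge1$.*

(a) *We have $2\|v\|_\infty+\|\nabla v\|_q\le M\|v\|$ and $|v(x)-v(y)|\le M\|v\||x-y|^\alpha$. The oscillation of $v$ on a ball $B$ of radius $r$ is at most $Mr^\alpha\|\nabla v\|_{L^q(B)}$.*

(b) *If $r_1\le R$ and $0<r_{i+1}\le r_i/2$, then for arbitrary points $x_i$,*
$$\Big\|\sum_{i=1}^Lr_i^\alpha\psi_{x_i,r_i}\Big\|\le ML^{1/p}.$$

(c) *If $0<r\le1$, $r_i=4^{-i}r$ and $|y_i-z|=2r_i$, then*
$$\sum_{i=1}^L\|\psi_{y_i,r_i}\,(v-v(z))\|^p\le M^p\|v\|^p.$$

(d) *The norm $\|\psi_{z,r}\,(v-v(z))\|$ is at most $M\|v\|$ for $r\le1$ and tends to $0$ as $r\to0$.*

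*Proof.* Assertion (a) follows from the Sobolev embedding $E\subset W^{1,q}$ and Morrey's inequality.

Assume first that $s$ is an integer. The derivatives of $r_i^\alpha\psi_{x_i,r_i}$ of order at most $s$ are bounded by $Ar_i^{-n/p}\mathbf 1_{B(x_i,r_i)}$. Since the radii decrease geometrically,
$$\Big(\sum_ir_i^{-n/p}\mathbf 1_{B(x_i,r_i)}\Big)^p\le A\sum_ir_i^{-n}\mathbf 1_{B(x_i,r_i)}.$$
Integration gives (b).

Put $h_j(x)=|x-z|^{j-s}|\nabla^j(v-v(z))(x)|$ and $h=h_0+\dots+h_s$. For $v\in C_c^\infty$, Hardy's inequality on the rays from $z$ gives $\|h_j\|_p\le A\|h_{j+1}\|_p$ for $0\le j<s$. It applies for $j=0$ because $v-v(z)$ vanishes at $z$ and $sp>n$. It applies for $j\ge1$ because $\nabla^jv$ has compact support and $(s-j)p<n$. By density and Fatou's lemma, $\|h\|_p\le A\|v\|$ for all $v\in E$. Leibniz's rule gives
$$\|\psi_{y_i,r_i}(v-v(z))\|\le A\|h\|_{L^p(B(y_i,r_i))},\qquad \|\psi_{z,r}(v-v(z))\|\le A\|h\|_{L^p(B(z,r))}.$$
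The balls $B(y_i,r_i)$ lie in the disjoint annuli $r_i<|x-z|<3r_i$. This proves (c) and (d).

For general $s$ write $s=1-\theta+\theta n$. Up to equivalence of norms and complexification, $E$ is the complex interpolation space $[E_0,E_1]_\theta$, where
$$E_0=W^{1,p_0},\quad p_0=\frac n{1-\alpha},\qquad E_1=W^{n,p_1},\quad p_1=\frac n{n-\alpha}.$$
Moreover $[l^{p_0}(E_0),l^{p_1}(E_1)]_\theta=l^p(E)$; see [2, Theorems 6.4.5 and 5.1.2]. Both $E_0$ and $E_1$ satisfy (1.1) with the same $\alpha$. Hence (b) follows from $\|v\|\le A\|v\|_{E_0}^{1-\theta}\|v\|_{E_1}^\theta$. The inequalities in (c) and (d) are bounds for linear operators, so they interpolate. The convergence in (d) holds for $v\in C_c^\infty$ in both $E_0$ and $E_1$, hence in $E$, and it extends by density. Proposition 2.1 is proved.

For $u\in E$ and a ball $B\subset\mathbb R^n$ define the seminorm
$$[u]_B=\inf\{\|v\|:\ v\in E,\ u-v\text{ is constant on }B\}.$$
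It increases with $B$ and does not exceed $\|u\|$. By Proposition 2.1(a),
$$|u(x)-u(y)|\le M[u]_B\quad\text{for all }x,y\in B. \tag{2.1}$$

A *continuum* is a compact connected set with more than one point. The next lemma shows that a minimizer close to a continuum can be moved onto it at a small cost.

**Lemma 2.1.** *Let $K\subset C$ be a continuum all of whose points are minimizers of $w\in E$. Let $z$ be a minimizer of $F\in E$, let $0<r\le\min\{1,\operatorname{diam}K\}$, and let $L\ge1$ be an integer. Assume that*
$$\operatorname{dist}(z,K)\le4^{-L}r,\qquad [F-w]_{B(z,r)}<\delta.$$
*Then there are $G\in E$ and a minimizer $y\in K$ of $G$ such that $\|G-F\|\le M\delta L^{-1/p}$ and $G-w$ is constant on $B(y,4^{-L}r/2)$.*

*Proof.* Put $u=F-w$. Choose $v\in E$ such that $\|v\|<\delta$ and $u-v$ is constant on $B(z,r)$. Since $K$ is connected, $|\cdot-z|$ takes on $K$ every value in $[4^{-L}r,r/2]$. So there are $y_1,\dots,y_L\in K$ with $|y_i-z|=2r_i$, where $r_i=4^{-i}r$. The balls $B(y_i,r_i)$ lie in $B(z,r)$. By Proposition 2.1(c), for some $i$ the function $\chi=\psi_{y_i,r_i}$ satisfies
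$$\|\chi(u-u(z))\|=\|\chi(v-v(z))\|\le M\delta L^{-1/p}.$$
Put $y=y_i$ and
$$G=F-\chi(u-u(z))=(1-\chi)F+\chi(w+u(z)).$$
Then $G-w=u(z)$ on $B(y,r_i/2)$. Let $m=\min_Cw$. On $C$ we have $F\ge F(z)\ge m+u(z)$ and $w+u(z)\ge m+u(z)$. Hence $G\ge m+u(z)=G(y)$ on $C$. Lemma 2.1 is proved.

## 3. Auxiliary results

We need three classical facts.

First, $\operatorname{bd}(C)$ contains a continuum. Indeed, it separates $\mathbb R^n$, so its topological dimension is at least $n-1\ge1$, whereas a totally disconnected compact set has dimension zero [6].

Second, every point of a continuum lies in subcontinua of arbitrarily small diameter [9, Chapter V].

Third, for each nonempty compact $K\subset\mathbb R^n$ there is $w_K\in E$ such that
$$w_K=0\text{ on }K,\qquad w_K\ge\operatorname{dist}(\cdot,K)^{n+1}\text{ on }C. \tag{3.1}$$
To obtain it, take the regularized distance to $K$ [11, Chapter VI, Theorem 2]. Its $(n+1)$-st power is of class $C^n$, and we multiply this power by a constant and a smooth cutoff.

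If $z$ is a minimizer of $f\in E$, put $f_{z,r}=f-\psi_{z,r}(f-f(z))$. Then, using Proposition 2.1(d),
$$f_{z,r}\ge f(z)\text{ on }C,\qquad f_{z,r}=f(z)\text{ on }B(z,r/2),\qquad\lim_{r\to0}\|f_{z,r}-f\|=0. \tag{3.2}$$

*Proof of Proposition 1.1.* The set $\mathcal B(C)$ is closed because convergence in $E$ implies uniform convergence. Let $z$ be a minimizer of $f$. The set $C\cap B(z,r/2)$ contains a ball $B(x,\rho)$. By (3.2), for every $\epsilon>0$ all minimizers of $f_{z,r}-\epsilon\psi_{x,\rho}$ lie in this ball. Hence $\mathcal B(C)$ is nowhere dense.

If $\|h\|<\epsilon/M$, then all minimizers of $f-\epsilon\psi_{z,1/m}+h$ lie in $B(z,1/m)$. So for each $m$ the functions with two minimizers at distance at least $2/m$ form a lower porous set. Proposition 1.1 is proved.

The next lemma is the standard Baire category test for lower porosity; compare [17, Section 2].

**Lemma 3.1.** *Let $S\subset E$ be nonempty, closed and $\sigma$-lower $\phi$-porous. Then there are $c>0$ and an open set $V$ meeting $S$ such that*
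$$\gamma(w,2\epsilon,S)\ge c\phi(\epsilon)\quad\text{for all }w\in V\cap S,\ \epsilon\in(0,c).$$

*Proof.* The set $S$ is a countable union of sets $P$, for each of which there is $c\in(0,1)$ with $\gamma(f,\epsilon,P)\ge c\phi(\epsilon)$ for $f\in P$, $\epsilon<c$. By Baire's theorem, $\emptyset\ne W\cap S\subset\operatorname{cl}(P)$ for one such $P$ and some open $W$. After decreasing $c$, choose an open set $V$ meeting $S$ whose $5c$-neighborhood lies in $W$.

Given $w$ and $\epsilon$, take $f\in P$ with $\|f-w\|\le\epsilon$. If $\|g-f\|\le\epsilon$, then $\|g-w\|\le2\epsilon$ and
$$\operatorname{dist}(g,S)=\operatorname{dist}(g,W\cap S)\ge\operatorname{dist}(g,P).$$
Lemma 3.1 is proved.

For $\eta\ge0$ and $F\in E$ put
$$T_\eta(F)=\{x\in C:\ F(y)\ge F(x)-\eta|y-x|^\alpha\text{ for all }y\in C\}.$$
These are the points appearing in Ekeland's principle [5] for the metric $|x-y|^\alpha$. The sets $T_\eta(F)$ are compact and increase with $\eta$, and $T_0(F)$ is the set of minimizers. By compactness of $C$, the set $\{F:T_\eta(F)\subset O\}$ is open in $E$ whenever $O\subset\mathbb R^n$ is open. Proposition 2.1(a) gives
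$$T_\eta(G)\subset T_{\eta+M\|G-F\|}(F). \tag{3.3}$$
Directly from the definition,
$$\text{if }b\ge0,\ b(x)=0\text{ and }x\in T_\eta(F-b),\text{ then }x\in T_\eta(F). \tag{3.4}$$

## 4. Proof of Theorem 1.1

We construct a class of functions to which Lemma 2.1 applies after any small perturbation. We then show that a much smaller correction brings the perturbed function back into the class.

Fix a continuum $K\subset\operatorname{bd}(C)$ and put
$$w=w_K,\qquad a=\frac1{2n+2},\qquad r_*=\tfrac12\min\{1,\operatorname{diam}K\},\qquad D=\{2^{-j}:j\ge2\}.$$
If $y\in K$ and $z\in B(y,r)$ is a minimizer of $F$, then $w(z)\le(F-w)(y)-(F-w)(z)$. By (2.1) and (3.1),
$$\operatorname{dist}(z,K)^{n+1}\le M[F-w]_{B(y,2r)}. \tag{4.1}$$

For $t>0$ and $\eta\in D$ denote by $U(t,\eta)$ the set of $f\in E$ for which there are $y\in K$ and $r\in[\eta^{a+t},r_*]$ such that
$$T_\eta(f)\subset B(y,r),\qquad[f-w]_{B(y,2r)}<\eta\,\ell(\eta)^t.$$
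These sets are open and increase with $t$. Let $Z$ be the set of $f$ such that, for every $t>0$, we have $f\in U(t,\eta)$ for all sufficiently small $\eta\in D$. For $\tau\in D$ put
$$Z(t,\tau)=\{f\in Z:\ f\in U(t,\eta)\text{ for all }\eta\in D,\ \eta\le\tau\}.$$
By (4.1), all minimizers of a function in $Z$ lie in $K$. Thus $Z\subset\mathcal B(C)$.

**Lemma 4.1.** *Let $y\in K$ be a minimizer of $F\in E$. Let $0<r\le2r_*$, $\sigma>0$ and $\rho=2^{-L}r$, where $L\ge1$ is an integer. Assume that $T_\sigma(F)\subset B(y,r)$ and that $F-w$ is constant on $B(y,\rho)$. Then there is $G\in Z$ with $\|G-F\|\le A\sigma L^{1/p}$ such that for each $\eta\in(0,\sigma]$ some $r'$ satisfies*
$$\frac\rho2\Big(\frac\eta\sigma\Big)^a\le r'\le\frac\rho2,\qquad T_\eta(G)\subset B(y,r'),\qquad[G-w]_{B(y,2r')}\le A\eta. \tag{4.2}$$

*Proof.* Put
$$r_i=2^{-i}r,\qquad c_i=\sigma\min\{1,(2r_i/\rho)^{1/a}\},\qquad b=2\sum_{i\ge1}c_ir_i^\alpha\psi_{y,r_i},\qquad G=F-b.$$
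We have $c_i=\sigma$ for $i\le L+1$, and afterwards $c_i$ decreases geometrically. By Proposition 2.1(b),
$$\|b\|\le2M\sigma L^{1/p}+2M\sum_{i>L}c_i\le A\sigma L^{1/p}.$$
Given $\eta\le\sigma$, let $j\ge L+1$ be the largest index with $c_j\ge\eta$, and put $r'=r_j$. The first part of (4.2) holds.

Let $x\in C\setminus B(y,r')$. If $|x-y|\ge r$, then $b(x)=0$, and $x\notin T_\eta(G)$ by (3.4). Otherwise $r_i\le|x-y|<2r_i$ for some $1\le i\le j$, and
$$G(x)-G(y)\ge b(y)-b(x)\ge2c_ir_i^\alpha>\eta|x-y|^\alpha.$$
So again $x\notin T_\eta(G)$.

On $B(y,2r')=B(y,r_{j-1})$, the function $F-w$ and the terms of $b$ with $i\le j-2$ are constant. Hence
$$[G-w]_{B(y,2r')}\le2M\sum_{i\ge j-1}c_i\le Ac_{j+1}\le A\eta.$$
This proves (4.2), which implies $G\in Z$. Lemma 4.1 is proved.

For any $y\in K$ the lemma applies to $F=w-\psi_{y,r_*}$ with $r=r_*$, $L=1$ and $\sigma=1/R$. Hence $Z\ne\emptyset$.

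**Lemma 4.2.** *Let $0<t<\min\{a,1/(3p)\}$, $\tau\in D$ and $f\in Z(10t,\tau)$. Then*
$$\gamma(f,r,Z(10t,\tau))=O\big(r\,\ell(r)^{-2t}\big)\quad\text{as }r\to0.$$

*Proof.* Since $f\in Z$, there is $\tau_0\in D$, $\tau_0<\tau$, such that $f\in U(t,2\eta)$ and $\ell(\eta)^t\ge3$ for all $\eta\in D$, $\eta\le\tau_0$. By (3.3), for each such $\eta$ there are $y_\eta\in K$ and $r_\eta\in[\eta^{a+t},r_*]$ such that
$$\|F-f\|\le\eta/M\ \Longrightarrow\ T_\eta(F)\subset B(y_\eta,r_\eta)\ \text{ and }\ [F-w]_{B(y_\eta,2r_\eta)}<3\eta\,\ell(\eta)^t. \tag{4.3}$$

Let $\epsilon\in D$ be small and $\|g-f\|\le\epsilon/(2M)$. All smallness requirements on $\epsilon$ below are independent of $g$. Put
$$\Lambda=\ell(\epsilon),\qquad L=\lceil\Lambda^{3pt}\rceil,\qquad\rho=4^{-L}r_\epsilon/2,\qquad\sigma=\epsilon\Lambda^{-5t}.$$
Since $3pt<1$, we have $L=o(\Lambda)$, and so
$$\rho\ge\epsilon^{a+t+o(1)}. \tag{4.4}$$

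Let $z$ be a minimizer of $g$. By (4.3) and (4.1),
$$z\in B(y_\epsilon,r_\epsilon),\qquad[g-w]_{B(z,r_\epsilon)}<3\epsilon\Lambda^t,\qquad\operatorname{dist}(z,K)\le(3M\epsilon\Lambda^t)^{2a}.$$
As $t<a$, (4.4) shows that $\operatorname{dist}(z,K)\le4^{-L}r_\epsilon$ for small $\epsilon$. Lemma 2.1 yields a function $F$ with a minimizer $y\in K$ such that $F-w$ is constant on $B(y,\rho)$ and
$$\|F-g\|\le3M\epsilon\Lambda^{-2t}.$$
For small $\epsilon$ we have $\|F-f\|\le\epsilon/M$. By (4.3),
$$y\in T_\sigma(F)\subset B(y_\epsilon,r_\epsilon)\subset B(y,2r_\epsilon).$$
Apply Lemma 4.1 with $2r_\epsilon$ and $2L+2$ in place of $r$ and $L$. We obtain $G\in Z$ satisfying (4.2) and
$$\|G-g\|\le A\epsilon\Lambda^{-2t}. \tag{4.5}$$
In particular $\|G-f\|\le\epsilon/M$ for small $\epsilon$. We check that $G\in U(10t,\eta)$ for all $\eta\in D$, $\eta\le\tau$.

1. Let $\eta>\tau_0$. There are finitely many such $\eta$, and each $U(10t,\eta)$ is a neighborhood of $f$. So it contains $G$ if $\epsilon$ is small.
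2. Let $\epsilon\le\eta\le\tau_0$. The claim follows from (4.3).
3. Let $\sigma<\eta<\epsilon$. Use (4.3) with $\epsilon$ in place of $\eta$. We have $T_\eta(G)\subset T_\epsilon(G)$, $r_\epsilon\ge\eta^{a+10t}$ and $3\epsilon\Lambda^t=3\sigma\Lambda^{6t}<\eta\,\ell(\eta)^{10t}$.
4. Let $\eta\le\sigma$. Use (4.2). For small $\epsilon$, (4.4) gives $r'\ge\epsilon^{a+2t}(\eta/\epsilon)^a\ge\eta^{a+10t}$, and also $A\eta<\eta\,\ell(\eta)^{10t}$.

Thus $G\in Z(10t,\tau)$. By (4.5), the required estimate holds for $r=\epsilon/(2M)$ with small $\epsilon\in D$. It extends to all small $r$ because $\gamma$ is monotone in $r$. Lemma 4.2 is proved.

We finish with the scheme of the Foran lemma, in the form developed by Zajíček (see [16] and [10, Lemma 1.2]). Assume that (1.2) holds and that $\mathcal B(C)=\bigcup_{m\ge1}P_m$, where each $P_m$ is upper $\phi$-porous. Fix numbers $t_m\downarrow0$ with $0<t_m<\min\{a,1/(3p)\}$.

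We construct $\tau_1>\tau_2>\cdots$ in $D$ and open balls $V_m\subset E$ meeting $Z_m:=Z(10t_m,\tau_m)$. Since $Z\ne\emptyset$, we can choose $\tau_1$ and $V_1$. Given $\tau_m$ and $V_m$, take $f\in V_m\cap Z_m$, with $f\notin\operatorname{cl}(P_m)$ if this is possible. Since $f\in Z$, there is $\tau_{m+1}<\tau_m$ with $f\in Z_{m+1}$. Let $V_{m+1}$ be a ball about $f$ of radius at most $1/m$ such that
$$\operatorname{cl}(V_{m+1})\subset V_m\cap\bigcap\{U(10t_m,\eta):\ \eta\in D,\ \tau_{m+1}<\eta\le\tau_m\}.$$
If $f\notin\operatorname{cl}(P_m)$, we also require $V_{m+1}\cap P_m=\emptyset$.

By completeness the balls $V_m$ have a common point $f_*$. Since $U(t,\eta)$ increases with $t$, we have $f_*\in U(10t_m,\eta)$ for every $m$ and all $\eta\in D$, $\eta\le\tau_m$. Hence $f_*\in Z$, and $f_*\in Z_m$ for all $m$.

As $Z\subset\mathcal B(C)$, there is $m$ with $f_*\in P_m$. Then $V_{m+1}$ meets $P_m$, so by construction $V_m\cap Z_m\subset\operatorname{cl}(P_m)$. Since $f_*\in V_m\cap Z_m$, Lemma 4.2 and (1.2) give, for small $r$,
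$$\gamma(f_*,r,P_m)\le\gamma(f_*,r,Z_m)=O\big(r\,\ell(r)^{-2t_m}\big)=o(\phi(r)).$$
This contradicts the upper $\phi$-porosity of $P_m$. Theorem 1.1 is proved.

## 5. Proof of Theorem 1.2

We begin with (i). Let $K\subset\operatorname{bd}(C)$ be a continuum, and let $S\subset\mathcal B(C)$ be the closed set of functions with a minimizer in $K$. Take $V$ and $c$ from Lemma 3.1. Choose $f\in V\cap S$ with a minimizer $y\in K$. By (3.2) we may assume that $f$ is constant near $y$. Then $f=\min_Cf$ on some continuum $K'\subset K$ of diameter $r\le1$. Fix $\lambda>0$ so small that $w=f+\lambda w_{K'}\in V$. All points of $K'$ are minimizers of $w$, so $w\in S$.

Let $\|F-w\|\le2\epsilon$ and let $z$ be a minimizer of $F$. Then
$$\lambda\operatorname{dist}(z,K')^{n+1}\le w(z)-\min_Cw\le2\|F-w\|_\infty\le2M\epsilon.$$
Put $L=\lfloor\ell(\epsilon)/(2n+2)\rfloor$. Since $\log4<2$, we have $\operatorname{dist}(z,K')\le4^{-L}r$ for small $\epsilon$. Lemma 2.1 with $\delta=3\epsilon$ gives
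$$c\phi(\epsilon)\le\gamma(w,2\epsilon,S)\le3M\epsilon L^{-1/p}.$$
This proves (i).

For (ii) we confine the minimizer to smaller and smaller balls, halving the energy of $f$ at each step.

**Lemma 5.1.** *Let $C$ satisfy the corkscrew condition, $0<\eta\le1/4$ and $M\|f\|\le1/\eta$. Then there is $g\in E$ such that*
$$\|g-f\|\le A\eta\,\ell(\eta)^{1/p},\qquad\operatorname{dist}(g,\mathcal B(C))\ge\eta/M.$$

*Proof.* We use the following observation. If $x\in C$, $h>0$ and
$$F(x)-F(y)+\eta|x-y|^\alpha<h\quad\text{for all }y\in T_\eta(F), \tag{5.1}$$
then $T_\eta(F-h\psi_{x,r})\subset B(x,r)$ for every $r>0$. Indeed, a point $y\in T_\eta(F-h\psi_{x,r})\setminus B(x,r)$ lies in $T_\eta(F)$ by (3.4). It also satisfies $F(x)-h\ge F(y)-\eta|x-y|^\alpha$, contrary to (5.1).

Let $\mu$ be the measure $|\nabla f|^q\,dx$, so that $\mu(\mathbb R^n)\le\eta^{-q}$. We construct $F_i\in E$, $x_i\in C$ and $r_i>0$ such that
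$$T_\eta(F_i)\subset B(x_i,r_i),\qquad\mu(B(x_i,2r_i))\le2^{-i}\eta^{-q}. \tag{5.2}$$
Start with $F_0=f$, any $x_0\in C$ and $r_0=R$. Assume (5.2) and put $d=\operatorname{diam}T_\eta(F_i)\le2r_i$.

If $d>0$, choose two points of $T_\eta(F_i)$ at distance $d$. The balls of radius $d/2$ about them are disjoint and lie in $B(x_i,2r_i)$. Let $x_{i+1}$ be the center of one with the smaller measure, and put $r_{i+1}=d/4$. If $d=0$, let $x_{i+1}$ be the only point of $T_\eta(F_i)$, and take $r_{i+1}\le r_i/2$ so small that the measure bound in (5.2) holds for $i+1$.

In both cases that bound holds, $r_{i+1}\le r_i/2$ and $d\le4r_{i+1}$. Since $x_{i+1}\in T_\eta(F_i)$, for $y\in T_\eta(F_i)$ we have
$$F_i(x_{i+1})-F_i(y)+\eta|x_{i+1}-y|^\alpha\le2\eta d^\alpha<8\eta r_{i+1}^\alpha.$$
By the observation, $F_{i+1}=F_i-8\eta r_{i+1}^\alpha\psi_{x_{i+1},r_{i+1}}$ satisfies (5.2).

Stop at $L=\lceil2q\log_2(1/\eta)\rceil$. Then $\mu(B(x_L,r_L))\le\eta^q$, so the oscillation of $f$ on $B(x_L,r_L)$ is at most $M\eta r_L^\alpha$. Since $\alpha<1$, the Lipschitz constant of $F_L-f$ is at most
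$$A\eta\sum_{i=1}^Lr_i^{\alpha-1}\le A\eta r_L^{\alpha-1}.$$
Hence the oscillation of $F_L$ on $B(x_L,r_L)$ is at most $A\eta r_L^\alpha$.

Choose a ball $B(x,\kappa r_L)\subset C\cap B(x_L,r_L)$. Then (5.1) holds for $F_L$ and $x$ with $h=A\eta r_L^\alpha$, for a suitable $A$. So $g=F_L-h\psi_{x,\kappa r_L}$ satisfies $T_\eta(g)\subset\operatorname{int}(C)$. By (3.3), the minimizers of any function within distance $\eta/M$ of $g$ lie in $T_\eta(g)$. Finally, Proposition 2.1(b) gives $\|g-f\|\le8M\eta L^{1/p}+A\eta$. Lemma 5.1 is proved.

Fix $f\in\mathcal B(C)$ and let $A$ be the constant of Lemma 5.1. Taking $\eta=r\ell(r)^{-1/p}/(2A)$, we get $\gamma(f,r,\mathcal B(C))\ge\eta/M$ for all small $r$. This is the first assertion of (ii).

For the second we enlarge the holes, following an idea of Zajíček [15]. Fix $\delta>0$. For $j\ge0$ let $P_j$ be the set of $f\in\mathcal B(C)$ such that, for arbitrarily small $\rho>0$, some $g\in E$ satisfies
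$$\operatorname{dist}(g,\mathcal B(C))\ge\rho,\qquad\|g-f\|<\rho\,\ell(\rho)^{j\delta}. \tag{5.3}$$
Then $P_0=\emptyset$, and $P_j=\mathcal B(C)$ for $j\delta>1/p$ by Lemma 5.1.

For $j,m\ge1$ let $P_{j,m}$ consist of those $f\in P_j$ for which $\|g-f\|\ge\rho\,\ell(\rho)^{(j-1)\delta}$ whenever $0<\rho<1/m$ and $\operatorname{dist}(g,\mathcal B(C))\ge\rho$. Since $P_j\setminus P_{j-1}=\bigcup_mP_{j,m}$, these sets cover $\mathcal B(C)$. Let $f\in P_{j,m}$, let $\rho<1/m$ and $g$ satisfy (5.3), and put $r=\rho\,\ell(\rho)^{j\delta}$. Then
$$\gamma(f,r,P_{j,m})\ge\operatorname{dist}(g,P_{j,m})\ge r\,\ell(\rho)^{-\delta}.$$
As $\rho\to0$ we have $r\to0$ and $\ell(\rho)/\ell(r)\to1$. So $P_{j,m}$ is upper $\phi$-porous for $\phi(r)=r\ell(r)^{-\delta}$. Theorem 1.2 is proved.

## 6. Proof of Theorem 1.3

Choose increasing integers $L_j\ge j+2$ such that
$$L_j^{-1/p}\le\phi(8^{-j})/j,\qquad j=1,2,\dots \tag{6.1}$$
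We construct a Cantor set $N\subset[0,1]$. At step $j$, delete from each of the $2^{j-1}$ remaining intervals the concentric open interval of length $4^{-L_j}$. The total deleted length is less than $1/2$. So each interval remaining after step $j$ has length at least $r_j:=2^{-j-1}$.

Let $C_1$ be the union of $N$ and the intervals deleted at odd steps. Put
$$C=C_1\times[0,1]^{n-1},\qquad Q=N\times[0,1]^{n-1}.$$
Intervals deleted at odd steps and intervals deleted at even steps both accumulate at every point of $N$. Hence the compact set $C$ is the closure of its interior, and $Q\subset\operatorname{bd}(C)$.

Assume that $\mathcal B(C)$ is $\sigma$-lower $\phi$-porous. Apply Lemma 3.1 to the set $S$ of functions with a minimizer in $Q$, obtaining $V$ and $c$. By (3.2), there is $f\in V$ which is constant near one of its minimizers $y\in Q$.

Let $I_j$ be the interval remaining after step $j-1$ which contains the first coordinate of $y$. Replace this coordinate by an endpoint of the interval deleted from $I_j$ at step $j$, and call the resulting point $x_j$. Then $x_j\in Q$ and $x_j\to y$. Put
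$$f_j=f-r_j\psi_{x_j,r_j}.$$
We have $\|f_j-f\|\le Mr_j^{1-\alpha}\to0$. For large $j$ the point $x_j$ is a minimizer of $f_j$, and $f_j\in V\cap S$.

Let $j$ be large, let $\|F-f_j\|\le2\cdot8^{-j}$, and let $z$ be a minimizer of $F$. Since $2\|F-f_j\|_\infty<r_j$, we have $z\in B(x_j,r_j)$. So the first coordinate of $z$ lies in $I_j$, and hence within $4^{-L_j}$ of some $t\in N$. Apply Lemma 2.1 with
$$K=\{t\}\times[0,1]^{n-1},\qquad w=0,\qquad r=1,\qquad L=L_j,\qquad\delta=\|f\|+1.$$
Together with (6.1), it gives
$$c\phi(8^{-j})\le\gamma(f_j,2\cdot8^{-j},S)\le M(\|f\|+1)\phi(8^{-j})/j.$$
This is impossible for large $j$. Theorem 1.3 is proved.
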